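# A Sharp Characterization of Primal Superlinear Convergence for Perturbed SQP Allowing Critical, Nonconvergent, and Unbounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal superlinear convergence theorem of Fernández, Izmailov, and Solodov for perturbed sequential quadratic programming (SQP), like its later refinements, requires the dual iterates to converge to a noncritical Lagrange multiplier. We weaken this requirement. Suppose that the primal iterates converge to a feasible point, that the suitably scaled perturbations vanish in the limit, and that no accumulation point of the normalized dual iterates is *essentially critical*, a notion narrower than criticality. Then the primal rate is Q-superlinear if and only if a Dennis–Moré-type condition and a second-order feasibility condition hold. The dual iterates may oscillate, be unbounded, or tend to a critical multiplier, and Lagrange multipliers need not exist. The hypothesis on accumulation points is sharp, since the characterization fails at every essentially critical multiplier. It holds for bounded dual sequences under the no-gap second-order sufficient condition. It holds for all dual sequences when the second derivatives at the limit are generic, however degenerate the first derivatives are. For such generic data, every convergent sequence of the sequential quadratically constrained quadratic programming method converges superlinearly, and every primal-dual convergent sequence of basic SQP has primal error ratio tending to either 0 or 1/2.

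**Key words.** sequential quadratic programming, Dennis–Moré condition, superlinear convergence, critical multipliers, Fritz John multipliers, error bounds

**AMS subject classifications.** 90C30, 90C53, 90C55, 65K05

## 1. Introduction

We study iterative methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0. \tag{1.1}
$$

Throughout, $\bar x$ is a feasible point. The data $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, $g:\mathbf R^n\to\mathbf R^m$ have second derivatives near $\bar x$ which are continuous at $\bar x$. Write $c=(h,g)$, $y=(\lambda,\mu)$, and $Y=\mathbf R^l\times\mathbf R^m_+$. Let $L(x,y)=f(x)+\langle y,c(x)\rangle$, and let $\nabla L$ and $\nabla^2L$ denote its derivatives in $x$. For $y\in Y$ put

$$
I(y)=\{i\mid \mu_i>0\},\qquad K(y)=\{(a,b)\in\mathbf R^l\times\mathbf R^m\mid a=0,\ b\le 0,\ b_{I(y)}=0\}.
$$

The inclusion $c(x)\in K(y)$ expresses feasibility and complementarity. The set of Lagrange multipliers at $\bar x$, which may be empty, is

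$$
\mathcal M=\{y\in Y\mid \nabla L(\bar x,y)=0,\ c(\bar x)\in K(y)\}.
$$

An iteration of sequential quadratic programming (SQP) computes a stationary point $x^{k+1}$, and an associated multiplier $y^{k+1}$, of

$$
\begin{aligned}
&\text{minimize} && \langle f'(x^k),x-x^k\rangle+\tfrac12\langle H_k(x-x^k),x-x^k\rangle\\
&\text{subject to} && h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le 0,
\end{aligned} \tag{1.2}
$$

where $H_k$ is symmetric. Basic SQP takes $H_k=\nabla^2L(x^k,y^k)$. Set

$$
d^k=x^{k+1}-x^k,\qquad e^k=x^k-\bar x,\qquad \Delta_k=\|d^k\|+\|e^k\|.
$$

The perturbed SQP (pSQP) framework of [7, 17] consists of the sequences satisfying

$$
\begin{aligned}
&\nabla L(x^k,y^{k+1})+\nabla^2L(x^k,y^k)d^k+\omega_1^k=0,\qquad y^{k+1}\in Y,\\
&c(x^k)+c'(x^k)d^k+(\omega_2^k,\omega_3^k)\in K(y^{k+1})
\end{aligned} \tag{1.3}
$$

for some perturbations $\omega_1^k,\omega_2^k,\omega_3^k$. It covers quasi-Newton SQP, linearly constrained Lagrangian (LCL) methods, and sequential quadratically constrained quadratic programming (SQCQP). The question is when the primal convergence is superlinear, by which we mean $e^{k+1}=o(\|e^k\|)$.

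To describe earlier work, let $A=\{i\mid g_i(\bar x)=0\}$, let $N$ be its complement in $\{1,\dots,m\}$, and let

$$
C=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le 0,\ \langle f'(\bar x),\xi\rangle\le 0\}
$$

be the critical cone. Write $H(y)=\nabla^2L(\bar x,y)$. The second-order sufficient condition (SOSC) at $\bar y\in\mathcal M$ is

$$
H(\bar y)[\xi,\xi]>0\quad\forall\,\xi\in C\setminus\{0\}. \tag{1.4}
$$

The weaker *no-gap condition* lets the multiplier depend on the direction:

$$
\forall\,\xi\in C\setminus\{0\}\quad\exists\,y\in\mathcal M:\quad H(y)[\xi,\xi]>0. \tag{1.5}
$$

At a stationary point satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ), (1.5) is equivalent to quadratic growth [5].

The theorem of Dennis and Moré [6] was extended to SQP with regular constraints in [3, 4]. With $\pi_C$ denoting the projection onto $C$, the resulting condition is

$$
\pi_C\big((\nabla^2L(x^k,y^k)-H_k)d^k\big)=o(\|d^k\|). \tag{1.6}
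$$

Fernández, Izmailov, and Solodov [7, Theorems 3.3 and 3.4] dispensed with constraint qualifications. They consider pSQP sequences converging to $(\bar x,\bar y)$ with $\bar y\in\mathcal M$, for which $(\omega_3^k)_N\to0$ and $(\omega_2^k,(\omega_3^k)_A)=o(\Delta_k)$. They prove primal superlinear convergence in two cases:

- $\bar y$ satisfies SOSC and $\pi_C(-\omega_1^k)=o(\Delta_k)$;
- $\bar y$ is noncritical and $\pi_{C_+}(\omega_1^k)=o(\Delta_k)$, where $C_+=\ker h'(\bar x)\cap\ker g'_{I(\bar y)}(\bar x)$.

Versions for semismooth derivatives and for piecewise linear-quadratic composite problems appear in [11] and [19]. Recently, Wu, Wang, and Hu [21, Theorem 4.1] gave a necessary and sufficient condition for pSQP. It is valid under the projected error bound of [7], or under the ordinary primal error bound when $\omega_1^k=o(\|d^k\|)$. Either bound forces $\bar y$ to be noncritical.

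Thus these results all require dual convergence to a noncritical Lagrange multiplier. On degenerate problems this is a serious restriction. The dual iterates are often attracted to critical multipliers [14, 15]. They can cycle even when every multiplier satisfies SOSC (Example 4.1). They can also be unbounded (Example 4.2).

Our main result, Theorem 3.2, admits all three kinds of behavior. We assume that $x^k\to\bar x$ and that the perturbations vanish in the sense of (3.2). The normalized vectors $(1,y^k)/\|(1,y^k)\|$ then accumulate only at Fritz John multipliers. If none of these accumulation points is essentially critical (Definition 2.1), superlinear convergence is equivalent to the following pair of conditions:

- a Dennis–Moré-type condition, with the Hessian evaluated at the *new* multiplier $y^{k+1}$;
- the existence of a correction of length $o(\|d^k\|)$ which restores linearized feasibility and complementarity at $x^{k+1}$ up to $o(\|d^k\|^2)$.

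The theorem contains both results of [7] quoted above, and its hypothesis on the multipliers is sharp (Proposition 3.3). For bounded dual sequences, that hypothesis follows from (1.5). For arbitrary dual sequences, it holds whenever the Hessians at $\bar x$ avoid a proper algebraic set determined by the first-order data (Proposition 2.7). Noncriticality has neither of these properties.

Section 4 contains three further consequences.

- Under MFCQ and SOSC at all multipliers, convergent SQP sequences with $H_kd^k\to0$ admit a Dennis–Moré characterization that does not involve the dual iterates.
- For generic Hessians, primal-dual convergent sequences of basic SQP and LCL have primal error ratio tending to 0 or 1/2. In particular, primal-dual superlinear convergence implies primal superlinear convergence for such data, even at a critical multiplier.
- For generic Hessians, every convergent SQCQP sequence converges superlinearly.

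These are results on rates. We do not assert existence or convergence of the iterates.

Several ingredients have precedents. The passage from a primal error bound to a primal rate follows [7], and two-sided bounds are used for this purpose in [21]. Multipliers that maximize curvature in a given direction are standard in sensitivity analysis [5]. For Lagrange multipliers, the absence of essential criticality is a condition of the kind used to characterize isolated calmness of stationary points [9, 18]. Square-root residuals occur in error bounds for 2-regular mappings [13], and the correction above is modeled on the second-order correction [8].

We close with some notation. Norms are Euclidean, $S[\xi,\eta]=\langle S\xi,\eta\rangle$, and $a_k=o(b_k)$ means that $\|a_k\|\le\varepsilon_kb_k$ for large $k$, with $\varepsilon_k\to0$. We use the facts that $\pi_C$ is nonexpansive, that it vanishes on the polar cone $C^\circ$, and that $\langle v,\xi\rangle\le\|\pi_C(v)\|$ for unit vectors $\xi\in C$. For $I\subset\{1,\dots,m\}$ define the polyhedral cones

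$$
\begin{aligned}
G_I&=\{\beta f'(\bar x)+h'(\bar x)^{\mathrm T}\eta+g_I'(\bar x)^{\mathrm T}\zeta\mid \beta\ge0,\ \eta\in\mathbf R^l,\ \zeta\ge0\},\\
D_I&=\{(a,b)\in\mathbf R^l\times\mathbf R^m\mid a=0,\ b_A\le0,\ b_I=0\}.
\end{aligned}
$$

By Farkas' lemma, $G_A=C^\circ$. Finally, put

$$
A(\xi)=\{i\in A\mid\langle g_i'(\bar x),\xi\rangle=0\},\qquad s(y)=\|(1,y)\|,\qquad w(y)=(1,y)/s(y).
$$

## 2. Error bounds for the primal solution

A *Fritz John multiplier* at $\bar x$ is a nonzero $w=(\alpha,y)\in\mathbf R_+\times Y$ such that $I(y)\subset A$ and $\alpha f'(\bar x)+c'(\bar x)^{\mathrm T}y=0$. We identify $y\in\mathcal M$ with $(1,y)$. For any $w=(\alpha,y)\in\mathbf R\times\mathbf R^{l+m}$, put

$$
H(w)=\alpha f''(\bar x)+\sum_i y_ic_i''(\bar x).
$$

**Definition 2.1.** A vector $\xi\ne0$ is a *critical direction* of the Fritz John multiplier $w=(\alpha,y)$ if

$$
c'(\bar x)\xi\in D_{I(y)},\qquad -H(w)\xi\in G_{A(\xi)}. \tag{2.1}
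$$

The multiplier is *critical* if it has a critical direction. It is *essentially critical* if it has a critical direction satisfying

$$
c''(\bar x)[\xi,\xi]\in\operatorname{im}c'(\bar x)+D_{I(y)}. \tag{2.2}
$$

These notions are invariant under positive scaling of $w$.

Let $y\in\mathcal M$, and let the first inclusion in (2.1) hold. Then $f'(\bar x)=-c'(\bar x)^{\mathrm T}y$ and $I(y)\subset A(\xi)$. Hence $G_{A(\xi)}$ consists of the vectors $c'(\bar x)^{\mathrm T}(\eta,\zeta)$ with $\zeta_i=0$ for $i\notin A(\xi)$ and $\zeta_i\ge0$ for $i\notin I(y)$. For Lagrange multipliers, criticality therefore has the same meaning as in [7, 16]. The additional requirement (2.2) asks that the direction be feasible to second order as well. It has the following dual form.

**Proposition 2.2.** *Let $\bar y\in\mathcal M$. A vector $\xi$ satisfies (2.2) with $y=\bar y$ if and only if*

$$
H(y)[\xi,\xi]\le H(\bar y)[\xi,\xi]\quad\forall\,y\in\mathcal M.
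$$

*If (1.5) holds, then no Lagrange multiplier is essentially critical.*

*Proof.* The polar of the polyhedral cone $\operatorname{im}c'(\bar x)+D_{I(\bar y)}$ is

$$
\{(\eta,\zeta)\in\ker c'(\bar x)^{\mathrm T}\mid \zeta_N=0,\ \zeta_{A\setminus I(\bar y)}\ge0\},
$$

which is the cone generated by $\mathcal M-\bar y$. Since $\langle y-\bar y,c''(\bar x)[\xi,\xi]\rangle=(H(y)-H(\bar y))[\xi,\xi]$, the equivalence follows.

If $\xi$ is a critical direction of $\bar y$, then $\langle f'(\bar x),\xi\rangle=-\langle\bar y,c'(\bar x)\xi\rangle=0$. Thus $\xi\in C$ and $\xi\perp G_{A(\xi)}$, so that $H(\bar y)[\xi,\xi]=0$. By the equivalence just proved, (2.2) would contradict (1.5). □

We now introduce the residuals. For $y\in Y$, let

$$
Z(y)=\nabla L(\bar x,y)-G_{I(y)}
=\{\beta f'(\bar x)+h'(\bar x)^{\mathrm T}\eta+g_{I(y)}'(\bar x)^{\mathrm T}\zeta\mid\beta\le1,\ \eta\in\mathbf R^l,\ \zeta\le\mu_{I(y)}\}.
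$$

This set contains both $0$ and $\nabla L(\bar x,y)$. The distance to it replaces the norm of the projection onto $C_+$. For example, if $m=0$ and $\mathcal M\ne\emptyset$, then $\operatorname{dist}(v,Z(y))$ is the norm of the projection of $v$ onto $\ker h'(\bar x)$. Define

$$
r(x,y)=\frac{\operatorname{dist}(\nabla L(x,y),Z(y))}{s(y)},\qquad
\theta_1(x,y)=\operatorname{dist}(c(x),K(y)), \tag{2.3}
$$

$$
\theta_2(x,y)=\Big(\min_{p\in\mathbf R^n}\big\{\|p\|^2+\operatorname{dist}(c(x)+c'(x)p,\,K(y))\big\}\Big)^{1/2}. \tag{2.4}
$$

The distance in (2.4) is not squared. The minimization is convex and does not involve $\bar x$. Using a minimizing $p$, and then $p=0$, we get

$$
\theta_1\le\|c'(x)\|\,\theta_2+\theta_2^2,\qquad \theta_2\le\sqrt{\theta_1}. \tag{2.5}
$$

**Lemma 2.3.** *There is $\kappa>0$ such that, for all $x$ near $\bar x$ and all $y\in Y$ with $I(y)\subset A$,*

$$
r(x,y)+\frac{\|\pi_C(\nabla L(x,y))\|}{s(y)}+\theta_1(x,y)+\theta_2(x,y)\le\kappa\|x-\bar x\|.
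$$

*Proof.* We have $\nabla L(\bar x,y)\in Z(y)\cap C^\circ$. Also, $\nabla L(x,y)-\nabla L(\bar x,y)=O(s(y)\|x-\bar x\|)$ uniformly in $y$. This bounds the first two terms. The inclusion $c(\bar x)\in K(y)$ bounds the third. For the fourth, take $p=\bar x-x$, so that $c(x)+c'(x)p=c(\bar x)+O(\|x-\bar x\|^2)$. □

The reverse estimates rest on the next lemma.

**Lemma 2.4.** *Let $x^k\to\bar x$, $t_k=\|x^k-\bar x\|>0$, and $(x^k-\bar x)/t_k\to\xi$. Let $y^k\in Y$, and let $w(y^k)$ converge to a Fritz John multiplier $\bar w=(\alpha,\bar y)$. Suppose that $\theta_1(x^k,y^k)=o(t_k)$. Then:*

(a) *$c'(\bar x)\xi\in D_{I(\bar y)}$, and $I(\bar y)\subset I(y^k)\subset A(\xi)$ for large $k$.*

(b) *If $r(x^k,y^k)=o(t_k)$, then $\xi$ is a critical direction of $\bar w$.*

(c) *If $\theta_2(x^k,y^k)=o(t_k)$, then (2.2) holds with $y=\bar y$.*

(d) *If $\alpha>0$, then $\xi\in C$ and $\langle\nabla L(\bar x,y^k),\xi\rangle=0$ for large $k$. If, in addition, $\pi_C(\nabla L(x^k,y^k))=o(t_k)$, then $H(\bar w)[\xi,\xi]\le0$.*

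*Proof.* (a) Convergence of $w(y^k)$ gives $I(\bar y)\subset I(y^k)$ for large $k$. The vectors $h(x^k)$, $\max\{0,g(x^k)\}$, and $g_{I(y^k)}(x^k)$ are all $o(t_k)$. Hence $h'(\bar x)\xi=0$ and $g_A'(\bar x)\xi\le0$, and every index belonging to infinitely many of the sets $I(y^k)$ lies in $A(\xi)$.

(b) Differentiability of $f'$ and $c'$ at $\bar x$ yields

$$
v^k:=\frac{\nabla L(x^k,y^k)-\nabla L(\bar x,y^k)}{s(y^k)\,t_k}\to H(\bar w)\xi.
$$

By the definition of $Z$ and by (a), for large $k$,

$$
\operatorname{dist}(-v^k,G_{A(\xi)})\le\operatorname{dist}(-v^k,G_{I(y^k)})=r(x^k,y^k)/t_k.
$$

Passing to the limit gives the second inclusion in (2.1).

(c) There exist $p^k=o(t_k)$ and $u^k\in K(y^k)$ with $c(x^k)+c'(x^k)p^k=u^k+o(t_k^2)$. Since $(c'(x^k)-c'(\bar x))p^k=o(t_k^2)$, Taylor's formula gives

$$
u^k-c(\bar x)=c'(\bar x)(x^k-\bar x+p^k)+\tfrac12t_k^2\,c''(\bar x)[\xi,\xi]+o(t_k^2).
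$$

By (a), the left-hand side lies in $D_{I(\bar y)}$. Divide by $t_k^2/2$ and use the closedness of the polyhedral cone in (2.2).

(d) By (a), $\alpha\langle f'(\bar x),\xi\rangle=-\langle\bar y,c'(\bar x)\xi\rangle=0$. Thus $\xi\in C$, and $\xi$ is orthogonal to $G_{A(\xi)}$, which contains $\nabla L(\bar x,y^k)$ for large $k$. Consequently,

$$
\langle v^k,\xi\rangle\le\frac{\|\pi_C(\nabla L(x^k,y^k))\|}{s(y^k)\,t_k},
$$

and the last assertion follows in the limit. □

**Theorem 2.5.** *Let $\bar w=(\alpha,\bar y)$ be a Fritz John multiplier of norm one. The estimate*

$$
\|x-\bar x\|=O\big(r(x,y)+\theta_2(x,y)\big) \tag{2.6}
$$

*holds for $(x,y)\in\mathbf R^n\times Y$ with $(x,w(y))$ near $(\bar x,\bar w)$ if and only if $\bar w$ is not essentially critical. If $\bar w$ is not critical, then (2.6) also holds with $\theta_1$ in place of $\theta_2$.*

*Proof.* Suppose that (2.6) fails. Then there is a sequence with $(x^k,w(y^k))\to(\bar x,\bar w)$ and $t_k=\|x^k-\bar x\|>0$, along which $r+\theta_2=o(t_k)$. By (2.5), $\theta_1=o(t_k)$ as well. Pass to a subsequence on which $(x^k-\bar x)/t_k$ converges. Parts (b) and (c) of Lemma 2.4 show that $\bar w$ is essentially critical. If the estimate with $\theta_1$ fails, part (b) shows in the same way that $\bar w$ is critical.

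Conversely, let $\xi\ne0$ satisfy (2.1) and (2.2) for $\bar w$. Write

$$
-H(\bar w)\xi=\beta f'(\bar x)+c'(\bar x)^{\mathrm T}\nu,\qquad \beta\ge0,\quad \nu\in Y,\quad I(\nu)\subset A(\xi).
$$

Put $q(z)=(a(z),b(z))=c'(\bar x)z+c''(\bar x)[\xi,\xi]$, and consider the linear program

$$
\text{maximize }\langle\nu,q(z)\rangle\quad\text{subject to } a(z)=0,\quad b_{I(\bar y)}(z)=0,\quad b_{A(\xi)\setminus I(\bar y)}(z)\le0.
$$

It is feasible by (2.2), and its objective is nonpositive on the feasible set. Hence it has a solution $z$, with a multiplier $\hat\nu=(\hat\eta,\hat\zeta)$ satisfying

$$
\begin{gathered}
c'(\bar x)^{\mathrm T}\hat\nu=c'(\bar x)^{\mathrm T}\nu,\qquad \hat\zeta_i=0\ \text{ for } i\notin A(\xi),\\
\hat\zeta_i\ge0\ \text{ and }\ \hat\zeta_ib_i(z)=0\ \text{ for } i\in A(\xi)\setminus I(\bar y).
\end{gathered}
$$

For small $t>0$, define

$$
x(t)=\bar x+t\xi+\tfrac12t^2z,\qquad y(t)=\frac{\bar y+t\hat\nu}{\alpha+t\beta+t^2}. \tag{2.7}
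$$

Then $y(t)\in Y$ and $w(y(t))\to\bar w$ as $t\downarrow0$. Moreover,

$$
(\alpha+t\beta+t^2)\nabla L(x(t),y(t))
=t\big(H(\bar w)\xi+\beta f'(\bar x)+c'(\bar x)^{\mathrm T}\hat\nu\big)+o(t)=o(t),
$$

and

$$
c(x(t))=c(\bar x)+tc'(\bar x)\xi+\tfrac12t^2q(z)+o(t^2).
$$

The last expansion shows that $h(x(t))=o(t^2)$, and that $g_i(x(t))=o(t^2)$ for $i\in I(y(t))$. It also gives $g_i(x(t))\le o(t^2)$ for $i\in A(\xi)$, and $g_i(x(t))<0$ for $i\notin A(\xi)$. Since $(\alpha+t\beta+t^2)s(y(t))\to1$, we conclude that

$$
\nabla L(x(t),y(t))/s(y(t))=o(t),\qquad \theta_1(x(t),y(t))=o(t^2). \tag{2.8}
$$

By (2.5) and $0\in Z(y(t))$, we have $r+\theta_2=o(t)$ along this curve. Thus (2.6) fails. □

Under the no-gap condition, stationarity can be measured by the projection onto $C$. The following extends [7, Theorem 2.3] to multipliers that violate SOSC, including critical ones.

**Theorem 2.6.** *Let (1.5) hold, and let $\bar y\in\mathcal M$ be arbitrary. Then*

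$$
\|x-\bar x\|=O\big(\|\pi_C(\nabla L(x,y))\|+\theta_2(x,y)\big) \tag{2.9}
$$

*for $(x,y)\in\mathbf R^n\times Y$ near $(\bar x,\bar y)$. If $\bar y$ satisfies SOSC, then (2.9) also holds with $\theta_1$ in place of $\theta_2$.*

*Proof.* If either estimate fails, Lemma 2.4(d) yields a unit vector $\xi\in C$ with $H(\bar y)[\xi,\xi]\le0$. This contradicts SOSC and proves the second assertion. If the estimate with $\theta_2$ fails, Lemma 2.4(c) and Proposition 2.2 further give $H(y)[\xi,\xi]\le0$ for all $y\in\mathcal M$, contradicting (1.5). □

Critical multipliers cannot in general be removed by perturbing second derivatives. For instance, let $n=l=1$, $m=0$, $f'(\bar x)=h'(\bar x)=0$, and $h''(\bar x)\ne0$. Then $-f''(\bar x)/h''(\bar x)$ is a critical multiplier. We now show that essentially critical multipliers can always be removed in this way.

For a Fritz John multiplier $w=(\alpha,y)$, let $c_y=(h,g_{I(y)})$. Let $P_y$ be the orthogonal projector onto $(\operatorname{im}c_y'(\bar x))^\perp$, and put

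$$
Q_y[\xi,\eta]=P_y\,c_y''(\bar x)[\xi,\eta].
$$

Consider the following two properties of $w$:

$$
Q_y[\xi,\xi]\ne0\quad\text{for every critical direction }\xi\text{ of }w; \tag{2.10}
$$

$$
Q_y[\xi,\eta]\ne0\quad\text{for all critical directions }\xi,\xi'\text{ of }w\text{ and all }\eta\in\operatorname{span}\{\xi,\xi'\}\setminus\{0\}. \tag{2.11}
$$

Clearly (2.11) implies (2.10). Since (2.2) implies $Q_y[\xi,\xi]=0$, property (2.10) excludes essential criticality.

**Proposition 2.7.** *Fix arbitrary values of $f'(\bar x)$, $c(\bar x)$, and $c'(\bar x)$, with $\bar x$ feasible. Let $\mathcal S$ be the linear space of tuples of symmetric matrices $(f''(\bar x),c_1''(\bar x),\dots,c_{l+m}''(\bar x))$. There is a proper algebraic subset of $\mathcal S$ outside which every Fritz John multiplier satisfies (2.10) and every Lagrange multiplier satisfies (2.11).*

We call Hessians outside this subset *generic*. They form an open dense set of full measure.

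*Proof.* We use a standard dimension count. Suppose that a parameter ranges over a semialgebraic set of dimension at most $j$, and that each value of it determines, semialgebraically, a linear subspace of $\mathcal S$ of codimension at least $j+1$. The union of these subspaces is the projection of a semialgebraic set of dimension less than $\dim\mathcal S$. It therefore lies in a proper algebraic subset [2]. We cover the exceptional tuples by finitely many such unions.

For $\xi\ne0$, let $V(\xi)$ be the common kernel of those functionals among $f'(\bar x),c_1'(\bar x),\dots,c_{l+m}'(\bar x)$ that vanish at $\xi$, with $V(\xi)=\mathbf R^n$ if there are none. For a Fritz John multiplier $w=(\alpha,y)$, let

$$
W_0=\{(0,\nu)\mid \nu=(\nu_h,\nu_g)\in\ker c'(\bar x)^{\mathrm T},\ (\nu_g)_i=0\ \text{ for } i\notin I(y)\},\qquad W=\mathbf Rw+W_0.
$$

If $\alpha=0$, then $W=W_0$. If $\alpha>0$, then $W$ consists of all $(\beta,\nu)$ with the same support restriction and with $\beta f'(\bar x)+c'(\bar x)^{\mathrm T}\nu=0$. Hence only finitely many subspaces $V(\xi)$, $W_0$, $W$ occur, and they do not depend on the Hessians. We may treat them as fixed.

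Let $j=\dim W$, and complete $w$ to a basis of $W$ by $w_2,\dots,w_j\in W_0$. The linear map sending a tuple in $\mathcal S$ to $(H(w),H(w_2),\dots,H(w_j))$ is onto the space of $j$-tuples of symmetric matrices. Also, $Q_y[\xi,\eta]=0$ means that $H(w')[\xi,\eta]=0$ for all $w'\in W_0$. For nonzero $\xi$ and $\eta$, this includes $j-1$ linear equations that are independent of each other and of any equations on $H(w)$.

*Failure of (2.10).* Let $\xi$ be a critical direction with $Q_y[\xi,\xi]=0$, and put $V=V(\xi)$. We claim that $H(w)\xi\perp V$. Write $-H(w)\xi$ as an element of $G_{A(\xi)}$, with coefficient $\beta$ at $f'(\bar x)$. It suffices to show that $\beta\langle f'(\bar x),\xi\rangle=0$. If $\alpha>0$, then $\langle f'(\bar x),\xi\rangle=0$, and this holds for every critical direction. If $\alpha=0$, then $w\in W_0$, so $\beta\langle f'(\bar x),\xi\rangle=-H(w)[\xi,\xi]=0$. This proves the claim.

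The unit vectors $w\in W$ and $\xi\in V$ provide at most $j+\dim V-2$ parameters. The conditions $H(w)\xi\perp V$ and $Q_y[\xi,\xi]=0$ impose $\dim V+j-1$ independent equations. The dimension count applies.

*Failure of (2.11), with $\alpha>0$ and (2.10) valid.* Let $Q_y[\xi,\eta]=0$, with $\xi,\xi',\eta$ as in (2.11). Then $\eta$ is not parallel to $\xi$, so $\xi$ and $\xi'$ are linearly independent. With $V=V(\xi)$ and $V'=V(\xi')$, the argument above gives

$$
H(w)\xi\perp V,\qquad H(w)\xi'\perp V'. \tag{2.12}
$$

A linear dependence among these equations is a pair $(v,v')\in V\times V'$ such that $S[\xi,v]+S[\xi',v']=0$ for all symmetric $S$. Taking $S=zz^{\mathrm T}$ gives

$$
\langle\xi,z\rangle\langle v,z\rangle+\langle\xi',z\rangle\langle v',z\rangle=0\quad\forall\,z\in\mathbf R^n.
$$

By unique factorization, $(v,v')$ is a multiple of $(\xi',-\xi)$. So there is at most one dependence, up to scaling. If there is one, then $\xi'\in V$ and $\xi\in V'$, which forces $V=V'$.

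If $V\ne V'$, the unit vectors $w,\xi,\xi',\eta$ provide at most $j+\dim V+\dim V'-2$ parameters, since $\eta$ varies on a circle. There are $\dim V+\dim V'+j-1$ independent equations.

If $V=V'$, then $\eta\in V$ and (2.12) holds with $\eta$ in place of $\xi'$. The unit vectors $w,\xi,\eta$ provide at most $j+2\dim V-3$ parameters. There are $(2\dim V-1)+(j-1)$ independent equations.

The dimension count applies in both cases. □

## 3. Primal superlinear convergence in the pSQP framework

For a sequence satisfying (1.3), put $s_k=s(y^{k+1})$ and

$$
\begin{aligned}
\delta^k&=\big(\nabla^2L(x^k,y^{k+1})-\nabla^2L(x^k,y^k)\big)d^k-\omega_1^k\\
&=\nabla L(x^k,y^{k+1})+\nabla^2L(x^k,y^{k+1})d^k.
\end{aligned} \tag{3.1}
$$

We call the sequence *admissible* if

$$
x^k\to\bar x,\qquad \delta^k/s_k\to0,\qquad (\omega_3^k)_N\to0. \tag{3.2}
$$

The middle requirement is automatic when $(x^k,y^k)\to(\bar x,\bar y)$ with $\bar y\in\mathcal M$.

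Whenever $x^k\to\bar x$, the mean value theorem and continuity of the second derivatives at $\bar x$ give

$$
\nabla L(x^{k+1},y^{k+1})=\delta^k+o(s_k\|d^k\|). \tag{3.3}
$$

For an admissible sequence, the second line of (1.3) implies that $I(y^{k+1})\subset A$ for large $k$. Together with (3.3), this shows that the set $\Omega$ of accumulation points of $\{w(y^k)\}$ consists of Fritz John multipliers. This set is nonempty and compact. If $\{y^k\}$ is bounded, all its accumulation points lie in $\mathcal M$. Under MFCQ there is no Fritz John multiplier with $\alpha=0$, so boundedness is automatic.

The characterization uses two Dennis–Moré-type conditions,

$$
\operatorname{dist}(\delta^k,Z(y^{k+1}))=o(s_k\Delta_k), \tag{3.4}
$$

$$
\pi_C(\delta^k)=o(s_k\Delta_k), \tag{3.5}
$$

and two feasibility conditions,

$$
\theta_1(x^{k+1},y^{k+1})=o(\Delta_k), \tag{3.6}
$$

$$
\theta_2(x^{k+1},y^{k+1})=o(\Delta_k). \tag{3.7}
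$$

All four are necessary, without any regularity assumption.

**Proposition 3.1.** *If the primal part of an admissible sequence converges superlinearly, then (3.4)–(3.7) hold, even with $\|d^k\|$ in place of $\Delta_k$.*

*Proof.* Superlinear convergence gives $e^{k+1}=o(\|d^k\|)$. Apply Lemma 2.3 at $(x^{k+1},y^{k+1})$. Then use (3.3) and the nonexpansiveness of the distance function and of $\pi_C$. □

We can now state the main result.

**Theorem 3.2.** *Let $\{(x^k,y^k)\}$ satisfy (1.3) and (3.2), and let $\Omega$ be the set of accumulation points of $\{w(y^k)\}$.*

(a) *Suppose that no element of $\Omega$ is essentially critical. Then $\{x^k\}$ converges superlinearly if and only if (3.4) and (3.7) hold. For generic Hessians at $\bar x$, this equivalence is valid for every admissible sequence.*

(b) *Suppose that $\{y^k\}$ is bounded and that the no-gap condition (1.5) holds. Then $\{x^k\}$ converges superlinearly if and only if (3.5) and (3.7) hold.*

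(c) *Condition (3.7) can be replaced by (3.6) in (a) if no element of $\Omega$ is critical, and in (b) if every accumulation point of $\{y^k\}$ satisfies SOSC.*

*All assertions remain true with $\|d^k\|$ in place of $\Delta_k$.*

*Proof.* Necessity is Proposition 3.1.

For sufficiency in (a), cover the compact set $\{\bar x\}\times\Omega$ by finitely many open neighborhoods on which (2.6) holds. Their union contains $(x^{k+1},w(y^{k+1}))$ for all large $k$. Hence there is $\kappa>0$ such that, for these $k$,

$$
\|e^{k+1}\|\le\kappa\big(r(x^{k+1},y^{k+1})+\theta_2(x^{k+1},y^{k+1})\big). \tag{3.8}
$$

By (3.3), (3.4), and (3.7), the right-hand side is $o(\Delta_k)$. Thus

$$
\|e^{k+1}\|\le\varepsilon_k\Delta_k\le\varepsilon_k\big(\|e^{k+1}\|+2\|e^k\|\big),\qquad \varepsilon_k\to0,
$$

which gives $e^{k+1}=o(\|e^k\|)$. The statement about generic Hessians follows from Proposition 2.7.

For (b), the numbers $s_k$ are bounded. Apply the same covering argument to the accumulation points of $\{y^k\}$, using (2.9) and (3.5). For (c), use the versions of Theorems 2.5 and 2.6 with $\theta_1$. The last assertion follows from $\|d^k\|\le\Delta_k$ and Proposition 3.1. □

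No essentially critical multiplier can be admitted in part (a).

**Proposition 3.3.** *Let $\bar w$ be an essentially critical Fritz John multiplier of norm one. There is an admissible sequence with $w(y^k)\to\bar w$ that satisfies all of (3.4)–(3.7), but for which $\|e^{k+1}\|/\|e^k\|\to1/2$.*

*Proof.* Use the curve (2.7), and set $(x^k,y^k)=(x(2^{-k}),y(2^{-k}))$ for large $k$. The error ratio tends to $1/2$, and $\|d^k\|$ is of exact order $2^{-k}$. Define $\omega_1^k$ by the first equation in (1.3). Let $u^k$ be the projection of $c(x^{k+1})$ onto $K(y^{k+1})$, and set

$$
(\omega_2^k,\omega_3^k)=u^k-c(x^k)-c'(x^k)d^k.
$$

Then (1.3) holds. By (2.8) and (3.3),

$$
\delta^k=o(s_k\|d^k\|),\qquad \theta_1(x^{k+1},y^{k+1})=o(\|d^k\|^2),\qquad (\omega_2^k,\omega_3^k)=O(\|d^k\|^2).
$$

Together with (2.5), these relations give (3.2) and (3.4)–(3.7). □

*Remark 3.1.* Theorems 3.3 and 3.4 of [7] follow from Theorem 3.2(c). Indeed, let $(x^k,y^k)\to(\bar x,\bar y)$ with $\bar y\in\mathcal M$, and let $(\omega_3^k)_N\to0$. Then $\delta^k\to0$ and $\delta^k=-\omega_1^k+o(\|d^k\|)$. For large $k$, the set $Z(y^{k+1})$ contains a fixed neighborhood of zero in $C_+^\perp$, so

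$$
\operatorname{dist}(\delta^k,Z(y^{k+1}))\le\|\pi_{C_+}(\delta^k)\|.
$$

In addition,

$$
\theta_1(x^{k+1},y^{k+1})\le\|(\omega_2^k,(\omega_3^k)_A)\|+O(\|d^k\|^2).
$$

Even in this setting the theorem gives more. Under noncriticality alone, it provides a necessary and sufficient condition without the prior restriction $\omega_1^k=o(\|d^k\|)$ of [21, Theorem 4.1(ii)].

*Remark 3.2.* Let $m=0$, and let $P$ be the orthogonal projector onto $(\operatorname{im}h'(\bar x))^\perp$. Since $\|e^{k+1}\|\le\Delta_k$, condition (3.7) says that $h(x^{k+1})+h'(\bar x)p^k=o(\Delta_k^2)$ for some $p^k=o(\Delta_k)$. We also have

$$
h(x^{k+1})=\tfrac12h''(\bar x)[d^k,d^k]-\omega_2^k+o(\|d^k\|^2).
$$

Hence (3.7) is equivalent to

$$
\omega_2^k=o(\Delta_k),\qquad P\big(\tfrac12h''(\bar x)[d^k,d^k]-\omega_2^k\big)=o(\Delta_k^2).
$$

The first relation is already present in [7]. The second is what allows critical multipliers to be admitted.

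*Remark 3.3.* Boundedness of $\{y^k\}$ cannot be omitted from Theorem 3.2(b). For $f(x)=x^2$, $h(x)=x^3$, and $\bar x=0$, every Lagrange multiplier satisfies SOSC. However, the Fritz John multiplier $(0,1)$ is essentially critical, so Proposition 3.3 applies.

## 4. Applications to specific methods

### 4.1. SQP and quasi-Newton SQP

For the iteration defined by (1.2), we have $\omega_2^k=0$, $\omega_3^k=0$, and

$$
\delta^k=\big(\nabla^2L(x^k,y^{k+1})-H_k\big)d^k. \tag{4.1}
$$

If $x^k\to\bar x$, then

$$
\theta_1(x^{k+1},y^{k+1})=O(\|d^k\|^2). \tag{4.2}
$$

The sequence is admissible if, in addition, $H_kd^k\to0$. This holds, for example, when $\{H_k\}$ is bounded. Theorem 3.2 and Remark 3.2 therefore give the following extension of [7, Theorem 4.1].

**Theorem 4.1.** *Let $\{(x^k,y^k)\}$ be generated by (1.2), with $x^k\to\bar x$ and $H_kd^k\to0$.*

(a) *Suppose that no accumulation point of $\{w(y^k)\}$ is essentially critical. Then the primal convergence is superlinear if and only if the vectors (4.1) satisfy (3.4) and*

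$$
\theta_2(x^{k+1},y^{k+1})=o(\|d^k\|). \tag{4.3}
$$

(b) *Suppose that (1.5) holds and that $\{y^k\}$ is bounded, the latter being automatic under MFCQ. Then the primal convergence is superlinear if and only if (4.3) holds and*

$$
\pi_C\big((\nabla^2L(x^k,y^{k+1})-H_k)d^k\big)=o(\|d^k\|). \tag{4.4}
$$

*Condition (4.3) can be omitted in (a) if no accumulation point is critical, and in (b) if all accumulation points of $\{y^k\}$ satisfy SOSC. When $m=0$, it can be replaced by $Ph''(\bar x)[d^k,d^k]=o(\|d^k\|^2)$.*

The difference between $y^{k+1}$ in (4.4) and $y^k$ in (1.6) matters. Wright [20] observed that a change of multiplier can spoil an SQP step. In the next example this happens at every step.

*Example 4.1.* Let $x=(z,\tau)\in\mathbf R^3\times\mathbf R$, and consider

$$
\text{minimize }\tau\quad\text{subject to }\tfrac12B_j[z,z]-\tau\le0,\quad j=1,2,3,
$$

where

$$
B_1=\operatorname{diag}(8,9,12),\qquad B_2=\operatorname{diag}(12,8,9),\qquad B_3=\operatorname{diag}(9,12,8).
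$$

This convex problem satisfies MFCQ at its solution $\bar x=0$. The set $\mathcal M$ is the unit simplex, and every multiplier satisfies SOSC.

Apply basic SQP at $(z,\tau)$ with $\mu=(1,0,0)$. The candidate solution with new multiplier $(0,1,0)$ is

$$
z^+=z-B_1^{-1}B_2z=(-z_1/2,\ z_2/9,\ z_3/4).
$$

The linearizations of the three quadratics take the values $B_j[z,z^+-z/2]$ at this point. The second value is strictly the largest when

$$
144z_1^2<14z_2^2+27z_3^2,\qquad 108z_1^2+9z_3^2<56z_2^2. \tag{4.5}
$$

In that case the candidate is the unique primal-dual solution of the subproblem, and $\tau^+=O(\|z\|^2)$.

After a cyclic relabeling of coordinates and constraints, the next iteration has the same form, with $z$ replaced by $(z_2/9,\ z_3/4,\ -z_1/2)$. Under this map,

$$
(1,2,2)\ \mapsto\ \tfrac1{18}(4,9,-9)\ \mapsto\ \tfrac1{72}(4,-9,-8)\ \mapsto\ -\tfrac1{72}(1,2,2),
$$

and each of these vectors satisfies (4.5). The third power of the map is $-1/72$ times the identity. Thus, for $\mu^0=(1,0,0)$ and all $z^0$ in an open cone, the multipliers cycle and $z^{k+3}=-z^k/72$. Condition (1.6) holds trivially, but the convergence is only linear.

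The dual iterates can be removed from the characterization altogether. Superlinear convergence forces them to approach multipliers that *minimize* the curvature along the current error.

**Theorem 4.2.** *Let MFCQ hold at $\bar x$, and let every $y\in\mathcal M$ satisfy SOSC. Let $\{x^k\}$ be generated by (1.2), with $x^k\to\bar x$, $x^k\ne\bar x$, and $H_kd^k\to0$. The convergence is superlinear if and only if there exist $\tilde y^k\in\mathcal M$ such that*

$$
H(\tilde y^k)[e^k,e^k]=\min_{y\in\mathcal M}H(y)[e^k,e^k]+o(\|e^k\|^2), \tag{4.6}
$$

$$
\pi_C\big((H(\tilde y^k)-H_k)d^k\big)=o(\|d^k\|). \tag{4.7}
$$

*Proof.* The subproblem multipliers $y^{k+1}$ are bounded and accumulate only in the compact set $\mathcal M$. Consider any subsequence along which $y^{k+1}\to\hat y$, and put $u^k=c(x^k)+c'(x^k)d^k$. For large $k$ in this subsequence, $u^k\in K(y^{k+1})\subset K(\hat y)$. Hence $\langle\hat y-y,u^k\rangle\ge0$ for every $y\in\mathcal M$. The function $\langle\hat y-y,c(\cdot)\rangle$ and its gradient vanish at $\bar x$, so Taylor's formula gives

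$$
(H(\hat y)-H(y))[e^k,\,2e^{k+1}-e^k]\ge o(\|e^k\|\Delta_k)\quad\text{for each }y\in\mathcal M. \tag{4.8}
$$

Suppose that the convergence is superlinear, and let $\tilde y^k$ be the projection of $y^{k+1}$ onto $\mathcal M$. Then $\tilde y^k-y^{k+1}\to0$, and (4.7) follows from (4.4). Along any subsequence with $y^{k+1}\to\hat y$ and $e^k/\|e^k\|\to a$, relation (4.8) yields

$$
H(\hat y)[a,a]\le H(y)[a,a]\quad\forall\,y\in\mathcal M.
$$

By compactness, this proves (4.6).

Conversely, suppose that (4.6) and (4.7) hold but the convergence is not superlinear. Put $t_k=\|e^{k+1}\|$. There is a subsequence along which

$$
e^k/t_k\to a,\qquad e^{k+1}/t_k\to\xi,\qquad y^{k+1}\to\hat y,\qquad \tilde y^k\to\tilde y.
$$

By (4.2) and Lemma 2.4(d), $\xi$ is a unit vector in $C$, and $\langle\nabla L(\bar x,y^{k+1}),\xi\rangle=0$ for large $k$ in the subsequence. Since $H_kd^k=-\nabla L(x^k,y^{k+1})$, it follows that

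$$
\langle H_kd^k,\xi\rangle/t_k\to-H(\hat y)[a,\xi].
$$

Let $B=H(\hat y)-H(\tilde y)$. From (4.7) we obtain

$$
0\ge H(\tilde y)[\xi-a,\xi]+H(\hat y)[a,\xi]=H(\tilde y)[\xi,\xi]+B[a,\xi].
$$

Relation (4.6) gives $B[a,a]\ge0$, while (4.8) with $y=\tilde y$ gives $2B[a,\xi]\ge B[a,a]$. Therefore $H(\tilde y)[\xi,\xi]\le0$, contradicting SOSC. □

Next we keep the primal-dual convergence assumed in [7], but allow the limit to be critical. The ratio 1/2 is familiar for Newton iterates started in suitable regions near singular solutions [10, 12]. Expansions like (4.10) below underlie the analysis of dual attraction in [14, 15]. The following result classifies all convergent sequences satisfying its hypotheses, wherever they start.

**Theorem 4.3.** *Let $\{(x^k,y^k)\}$ satisfy (1.3) with $\omega_2^k=0$ and $\omega_3^k=0$, and converge to $(\bar x,\bar y)$, where $\bar y\in\mathcal M$. Assume that $x^k\ne\bar x$ for all $k$, that (3.4) holds, and that $\bar y$ satisfies (2.10). Then the following are equivalent:*

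(i) *$\{x^k\}$ converges superlinearly;*

(ii) *$\liminf_{k\to\infty}\|e^{k+1}\|/\|e^k\|=0$;*

(iii) *$Q_{\bar y}[d^k,d^k]=o(\|d^k\|^2)$.*

*If $\bar y$ also satisfies (2.11), then either (i) holds or*

$$
e^{k+1}=\tfrac12e^k+o(\|e^k\|). \tag{4.9}
$$

*Proof.* Write $Q=Q_{\bar y}$, $\rho_k=\|e^{k+1}\|/\|e^k\|$, and $\xi^k=e^k/\|e^k\|$. For large $k$, complementarity gives $c_{\bar y}(x^k)+c_{\bar y}'(x^k)d^k=0$. Apply $P_{\bar y}$ and expand at $\bar x$ to obtain

$$
Q[\xi^k,\,2\rho_k\xi^{k+1}-\xi^k]=o(1+\rho_k). \tag{4.10}
$$

We shall also use the identity

$$
Q[d^k,d^k]=Q[e^{k+1},e^{k+1}]-Q[e^k,\,2e^{k+1}-e^k]. \tag{4.11}
$$

These two relations show that (i) implies (iii). Trivially, (i) implies (ii).

Suppose now that (i) fails. Let $\Sigma$ be the set of unit critical directions of $\bar y$. It is nonempty by Theorem 3.2(c) and (4.2), the latter being valid whenever $\omega_2^k$ and $\omega_3^k$ vanish. It is compact, being the intersection of the unit sphere with the union of the closed cones

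$$
\{\xi\mid c'(\bar x)\xi\in D_I,\ -H(\bar y)\xi\in G_I\},\qquad I(\bar y)\subset I\subset A.
$$

By (2.10),

$$
\gamma:=\frac{\min_{\xi\in\Sigma}\|Q[\xi,\xi]\|}{2\|Q\|}>0.
$$

Choose $0<\varepsilon<\min\{\gamma,\limsup\rho_k\}$, and let $\mathcal K=\{k\mid\rho_k\ge\varepsilon\}$. This set is infinite, and $\Delta_k=O(\|e^{k+1}\|)$ along it. By (3.3), (3.4), (4.2), and Lemma 2.4(b),

$$
\operatorname{dist}(\xi^{k+1},\Sigma)\to0\quad\text{along }\mathcal K.
$$

Relation (4.10) at index $k+1$ gives

$$
\|Q[\xi^{k+1},\xi^{k+1}]\|\le(2\|Q\|+o(1))\rho_{k+1}+o(1).
$$

Hence $\liminf_{k\in\mathcal K}\rho_{k+1}\ge\gamma>\varepsilon$, so $k+1\in\mathcal K$ for all large $k\in\mathcal K$. By induction, $\mathcal K$ contains all large integers. Thus (ii) fails, and $\operatorname{dist}(\xi^k,\Sigma)\to0$.

By (4.10) and (4.11), $\|Q[d^k,d^k]\|/\|e^{k+1}\|^2$ is now bounded away from zero for large $k$. Since $d^k=O(\|e^{k+1}\|)$, (iii) fails too.

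Finally, assume (2.11), still with (i) failing. Take any subsequence along which

$$
\xi^k\to\xi,\qquad \xi^{k+1}\to\xi',\qquad \frac{(\rho_k,1)}{1+\rho_k}\to(a,b).
$$

Then $\xi,\xi'\in\Sigma$, and (4.10) gives $Q[\xi,2a\xi'-b\xi]=0$. By (2.11), $2a\xi'=b\xi$. Since $a,b\ge0$ and $a+b=1$, this forces $b=2a$ and $\xi'=\xi$. Hence $\rho_k\to1/2$ and $\xi^{k+1}-\xi^k\to0$, which is (4.9). □

For basic SQP with convergent dual iterates, $\delta^k=o(\|d^k\|)$, so (3.4) is automatic. For generic Hessians, (2.10) and (2.11) are automatic as well. Note also that superlinear convergence of $\{(x^k,y^k)\}$ implies $\|e^k\|^{1/k}\to0$, and hence (ii). Under the assumptions of Theorem 4.3, a primal-dual superlinear rate therefore passes to the primal sequence, whether or not $\bar y$ is critical.

### 4.2. LCL methods

Let $g(x)=-x$, and fix a penalty parameter $\sigma\ge0$. The LCL iterate $x^{k+1}$ is a stationary point of

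$$
\begin{aligned}
&\text{minimize} && f(x)+\langle\lambda^k,h(x)\rangle+\tfrac\sigma2\|h(x)\|^2\\
&\text{subject to} && h(x^k)+h'(x^k)(x-x^k)=0,\quad x\ge0,
\end{aligned} \tag{4.12}
$$

with associated multiplier $(\lambda^{k+1}-\lambda^k,\mu^{k+1})$.

**Theorem 4.4.** *Let $\{(x^k,y^k)\}$ be generated by (4.12). Suppose that $x^k\to\bar x$, that $\{y^k\}$ is bounded, and that $\lambda^{k+1}-\lambda^k\to0$.*

(a) *If no accumulation point of $\{y^k\}$ is essentially critical, then the primal convergence is superlinear if and only if (4.3) holds. If no accumulation point is critical, the primal convergence is superlinear.*

(b) *If $x^k\ne\bar x$ for all $k$ and $\{y^k\}$ converges to a multiplier satisfying (2.11), then either the primal convergence is superlinear or (4.9) holds.*

*Proof.* Stationarity in (4.12) reads

$$
f'(x^{k+1})+h'(x^{k+1})^{\mathrm T}\big(\lambda^k+\sigma h(x^{k+1})\big)+h'(x^k)^{\mathrm T}(\lambda^{k+1}-\lambda^k)-\mu^{k+1}=0.
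$$

The linearized constraint gives $h(x^{k+1})=O(\|d^k\|^2)$. Expanding at $x^k$, we obtain (1.3) with $\omega_1^k=o(\|d^k\|)$, $\omega_2^k=0$, and $\omega_3^k=0$. The Hessian of $L$ does not depend on $\mu$, so (3.1) yields $\delta^k=o(\|d^k\|)$. Thus the sequence is admissible and satisfies (3.4) and (3.6). Apply Theorems 3.2 and 4.3. □

### 4.3. Sequential quadratically constrained quadratic programming

In SQCQP, the step $d^k$ is a stationary point, with multiplier $y^{k+1}$, of

$$
\begin{aligned}
&\text{minimize} && \langle f'(x^k),d\rangle+\tfrac12f''(x^k)[d,d]\\
&\text{subject to} && h(x^k)+h'(x^k)d+\tfrac12h''(x^k)[d,d]=0,\\
& && g(x^k)+g'(x^k)d+\tfrac12g''(x^k)[d,d]\le0.
\end{aligned} \tag{4.13}
$$

Anitescu [1] proved local superlinear convergence of a trust-region version under MFCQ and quadratic growth. The rate result in [7, Theorem 4.3] requires dual convergence to a noncritical multiplier. For this method, both conditions of Theorem 3.2(a) turn out to hold automatically.

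**Theorem 4.5.** *Let $\{(x^k,y^k)\}$ be generated by (4.13), with $x^k\to\bar x$. Suppose that no accumulation point of $\{w(y^k)\}$ is essentially critical. This holds, in particular, if the Hessians at $\bar x$ are generic, or if $\{y^k\}$ is bounded and (1.5) holds.*

*Then $\{x^k\}$ converges superlinearly. If the second derivatives are Lipschitz continuous near $\bar x$, then $e^{k+1}=O(\|e^k\|^{3/2})$.*

*Proof.* The optimality system of (4.13) has the form (1.3), with $\delta^k=0$ and

$$
(\omega_2^k,\omega_3^k)=\tfrac12c''(x^k)[d^k,d^k].
$$

The sequence is therefore admissible and satisfies (3.4). Taylor's formula gives $\theta_1(x^{k+1},y^{k+1})=o(\|d^k\|^2)$, so (3.7) follows from (2.5). Theorem 3.2(a) yields superlinear convergence. The two special cases follow from Propositions 2.7 and 2.2.

With Lipschitz second derivatives, the same expansions give

$$
r(x^{k+1},y^{k+1})=O(\|d^k\|^2),\qquad \theta_2(x^{k+1},y^{k+1})=O(\|d^k\|^{3/2}).
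$$

Insert these into (3.8) and use $d^k=O(\|e^k\|)$. □

The last example shows that the order 3/2 is attained, both at a critical multiplier and when no Lagrange multiplier exists. It also shows that (3.7) cannot be replaced by (3.6) in general.

*Example 4.2.* Let $n=l=1$, $m=0$, $h(x)=x^2+x^3$, and $\bar x=0$. Since $h'(0)=0$ and $h''(0)\ne0$, no multiplier is essentially critical, whatever $f$ is. In terms of $x=x^k+d$, the SQCQP constraint is

$$
(1+3x^k)x^2-3(x^k)^2x+(x^k)^3=0.
$$

For small $x^k<0$, it has two simple roots of opposite signs. Choosing the negative root at each iteration gives a convergent sequence with

$$
x^{k+1}=-(1+o(1))|x^k|^{3/2}.
$$

The derivative of the quadratic constraint at this root is $(2+o(1))x^{k+1}$. If $f(x)=x$, then $\mathcal M=\emptyset$ and $\lambda^k\to+\infty$. If $f(x)=x^2$, then $\lambda^k$ tends to the critical multiplier $-1$.

Now apply basic SQP to the latter problem, starting from a small $x^0\ne0$. We get

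$$
x^{k+1}=\frac{1+2x^k}{2+3x^k}\,x^k,\qquad
\lambda^{k+1}+1=\tfrac12(\lambda^k+1)+O\big(|x^k|(1+|\lambda^k|)\big).
$$

This sequence also converges to $(0,-1)$, and it satisfies (3.4)–(3.6). It violates (3.7), and its primal error ratio tends to 1/2.

## 5. Concluding remarks

For admissible pSQP sequences, primal superlinear convergence is characterized by a Dennis–Moré-type condition and a second-order feasibility condition, provided that the normalized dual iterates have no essentially critical accumulation point. The characterization fails at every essentially critical multiplier. For generic second derivatives there are no such multipliers, so no assumption on the dual sequence beyond admissibility is needed. The feasibility condition accounts for the different behavior of SQCQP, which always satisfies it, and of SQP and LCL, which may violate it at critical multipliers.

Two questions are not addressed here. One is whether higher derivatives yield a characterization at essentially critical multipliers. The other is whether the results extend to nonpolyhedral constraints, for which the cones used in Lemma 2.4 need not be closed.
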